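# Sharp avalanche size laws for critical neuronal models with input during the avalanche

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avalanches in critical neuronal models follow a power law with exponent $3/2$ when drive and internal dynamics act on separate timescales. Das and Levina relaxed this separation in their levels model of $N$ neurons with input strength $\phi$. They bounded the probability of size $k$ between constant multiples of $k^{-5/4}$, for $k\le\sqrt N$ and $\phi>(\log k)^{-1/2}$. Here we find its exact asymptotics. For binomial input, one explicit formula holds for all $0<\phi\le1$ and $1\le k<N$, with relative error $O(\min(k,N-k)^{-1/4})$ uniformly in $\phi$. For rounded input, a companion formula holds when $\phi k\ge1$, with an additional error $O(1/(\phi k))$. These formulas give the amplitude, the crossover from $3/2$ to $5/4$, and the finite-size correction. We also treat input sustained at a fixed rate $\phi\in(0,1]$ until the avalanche ends. As $\min(k,N-k)\to\infty$, we prove a local limit theorem with exponent $1+|\phi-1/2|$, an explicit finite-size factor, and a logarithmic correction at $\phi=1/2$. The same exponent holds in the branching network model of mean degree $d$ for $1\ll k\ll\sqrt{d/\log N}$, so in that range its exponent depends on the input.

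## 1 Introduction

The sizes of activity cascades in cortical tissue are often distributed as a power law with exponent near $3/2$ [2]. This is the exponent of a critical branching process, and self-organized criticality [3] is a common explanation for it. Models of this kind usually suspend the external drive while an avalanche runs. The brain does not, and recordings during task performance give an exponent closer to $1.3$ [4].

Das and Levina [1] proposed a tractable model in which input arrives during the avalanche. Their main theorem says that the probability of size $k$ is asymptotically between $D_2k^{-5/4}$ and $D_1k^{-5/4}$, with constants depending on $\phi$, provided that $N\ge k^2$ and $\phi>(\log k)^{-1/2}$. They located a crossover from $3/2$ near $k=\phi^{-2}$ by a rough calculation. From simulations they concluded that a branching network with input at a constant rate also has exponent $5/4$, independently of the rate.

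Quadir, Jafri and Yadav [5] later studied the finite-size scaling of the driven levels model numerically. Sornette, Lippiello and Petrillo [6] derived the exponents $5/4,9/8,\dots$ for chains of critical branching processes in an infinite population. For a constant drive, diffusion models have exponents that vary with the drive [7, 8]. For discrete branching processes with immigration, Zubkov [9] found the tail of the duration (see also [10]). Kosygina and Mountford [11] found the tail of the total progeny for related processes arising from excited random walks.

We first sharpen the theorem of [1] to an asymptotic equality and extend it to macroscopic avalanches and vanishing input. We then prove pointwise asymptotics for sustained input, again including macroscopic avalanches. The exponent $5/4$ is due to [1], and the dependence of the exponent on a constant drive was anticipated in [7–9]. To our knowledge, the crossover function, the finite-size laws with input, and the local limit theorems for sustained input are new.

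## 2 Models

Throughout, $0<\phi\le1$, and $S$ is the number of spikes in an avalanche.

### 2.1 The Branching Model

The critical *Branching Model* (BM) [1, 12] lives on an Erdős–Rényi graph with $N$ nodes and connection probability $d/N$. A node is resting, active or refractory. After being active for one step, it returns to rest through a fixed number of refractory states.

Initially one node is active and the others rest. Each node active at time $t$ activates each resting neighbour at time $t+1$ with probability $1/d$. If some node is active at time $t$, each resting node is also activated externally with probability $\phi/N$. All these choices are independent. The avalanche ends when no node is active.

### 2.2 The Levels Model

The *Levels Model* (LM) has $N$ fully connected neurons, with independent energies $E_i$ uniform on $\{1,\dots,M\}$. As in the theorem of [1], we take the critical value $M=N+1$. A neuron fires when its energy reaches $M$. Each spike raises by one the energy of every neuron that has not fired, and no neuron fires twice.

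With *two-stage input*, which is the model of [1], the system first runs without input and produces a pre-avalanche of size $A$. Given $A=a$, we force $R_a$ uniformly chosen unfired neurons to fire, or all of them if fewer remain. The resulting aftershock then runs to its end. Two rules appear in [1]:

* *binomial input*, $R_a\sim\mathrm{Bin}(a,\phi)$, used there to define the model;
* *rounded input*, $R_a=\lceil\phi a\rceil$, used there in the theorem.

We also consider *sustained input*, the analogue for LM of the drive in BM. At each time step all neurons that have reached the threshold fire together. In addition, each of the $n$ neurons that have not yet fired is forced to fire with probability $\phi/n$, independently. The avalanche ends at the first step without a spike.

## 3 Results and interpretation

### 3.1 Impact of two-stage input in LM

For $1\le k<N$ define
$$
h=\min(k,N-k),\qquad \zeta=\frac{\phi^2k}{1-k/N},\qquad 
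\Psi(\zeta)=\frac1{\sqrt{2\pi}}\int_0^\infty \exp\Big(-\frac{t^2}{2(t+\zeta)}\Big)\frac{dt}{\sqrt t}.
$$
Our main result (Theorem B.3) is that, for binomial input,
$$
P(S=k)=\frac{\Psi(\zeta)}{\sqrt{2\pi}\,k^{3/2}\sqrt{1-k/N}}\,\big(1+O(h^{-1/4})\big), \tag{1}
$$
with an absolute constant in the error. For rounded input with $\phi k\ge1$, the numerator becomes $\Psi(\zeta)+1-e^{-1}$ and the error becomes $O(h^{-1/4}+(\phi k)^{-1})$.

To leading order, the input therefore acts only through $\zeta$. Since $\Psi(0)=1$, formula (1) reduces to the undriven law when $\zeta\to0$. When $h$, $\zeta$ and $\phi k$ tend to infinity, both rules give
$$
P(S=k)\sim \frac{\Gamma(1/4)}{2^{7/4}\pi}\,\sqrt\phi\;k^{-5/4}\Big(1-\frac kN\Big)^{-3/4}. \tag{2}
$$
For $k\ll N$ this proves the crossover at $k\asymp\phi^{-2}$ predicted in [1], and identifies its shape.

### 3.2 Finite size effects for LM

Among sequences with $h\to\infty$ (and $\phi k\to\infty$ for rounded input), the pure power law, meaning (2) without its last factor, holds exactly when
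$$
\phi^2k\to\infty\quad\text{and}\quad k/N\to0 .
$$
This is Corollary B.4. It replaces the sufficient conditions of [1] by necessary and sufficient ones.

For macroscopic avalanches the finite size produces an excess of large events. The right side of (2) has its minimum at $k=5N/8$ and increases afterwards. Theorem B.5 covers the case where $\phi$ and $N-k$ are fixed. In particular,
$$
P(S=N)\sim\sqrt{\frac{8\phi}{\pi N}} . \tag{3}
$$
The order $N^{-1/2}$ was observed numerically for a close variant of the model in [5].

### 3.3 Sustained input and the Branching Model

Fix $\phi\in(0,1]$ and put
$$
f_\phi(k)=C_\phi\times\begin{cases}k^{-3/2+\phi},&\phi<1/2,\\ k^{-1}(\log k)^{-2},&\phi=1/2,\\ k^{-1/2-\phi},&\phi>1/2,\end{cases} \tag{4}
$$
where $C_\phi>0$ is given in Theorem C.2. For LM with sustained input we prove (Theorem D.2) that
$$
P(S=k)\sim f_\phi(k)\Big(1-\frac kN\Big)^{-1/2-\phi}\qquad\text{as }h\to\infty. \tag{5}
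$$
For BM, with high probability over the graph, $P(S=k)\sim f_\phi(k)$ when $k\to\infty$ and $k^2\log N=o(d)$ (Theorem D.3).

In this range the exponent of BM equals $5/4$ only for $\phi=1/4$ and $\phi=3/4$. The independence of the input reported for BM in [1] therefore fails asymptotically. At $\phi=1/4$, however, (5) and (2) agree up to a constant, even in their finite-size factors.

## 4 Conclusion

The way input is delivered decides the universality class. One round of input proportional to the avalanche size gives the exponent $5/4$ at every fixed strength, and the strength sets the amplitude and the crossover scale. Input sustained at a constant rate preserves scale-free behaviour, but its rate enters the exponent. Varying the strength of a stimulus could thus distinguish the two mechanisms. Our results do not cover overlapping avalanches, or BM beyond the range stated above.

## Appendix

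Positive constants $c,C$ may change from line to line. They are absolute up to Corollary B.4. Afterwards they may depend on the parameters declared fixed.

### A. An exact formula

Let $q_n=e^{-n}n^n/n!$, with $q_0=1$, and let $b_a=q_{a+1}/(a+1)$. For $n,a\ge1$, Stirling's formula gives
$$
q_n=(2\pi n)^{-1/2}(1+O(1/n)),\qquad b_a=(2\pi)^{-1/2}a^{-3/2}(1+O(1/a)).
$$
The total progeny of a Poisson(1) branching process with $r\ge1$ ancestors is finite and has the Borel–Tanner law [13]
$$
K_\infty(r,m)=\frac{rq_m}{m}\prod_{i=0}^{r-1}\Big(1-\frac im\Big),\qquad m\ge r .
$$
In particular $\sum_{a\ge0}b_a=1$, and $b_0=e^{-1}$. For $j\ge1$ and $1\le r\le m$ define
$$
K(r,m)=\frac{rq_m}m\,Q(r,m),\qquad Q(r,m)=\prod_{i=0}^{r-1}\frac{1-i/m}{1-i/(m+j)} .
$$
Both kernels are set to $1$ at $(0,0)$ and to $0$ at all remaining pairs. For $m\ge1$ they are at most $Crm^{-3/2}$.

The next lemma is classical. Laws of this type, and their Brownian limits, also occur in the theory of parking [14].

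**Lemma A.1.** *Let $1\le r\le L$, and let $D_1,\dots,D_{L-r}$ be independent and uniform on $\{1,\dots,L\}$. Let $X$ be the least $m\ge1$ with $r+\#\{i:D_i\le m\}=m$. Then, for $r\le m\le L$,*
$$
P(X=m)=\frac rm\binom{L-r}{m-r}\Big(\frac mL\Big)^{m-r}\Big(1-\frac mL\Big)^{L-m}.
$$
*If $j=L-m\ge1$, this equals $K(r,m)q_j/q_L$. Given $X=m$, the points exceeding $m$ are independent and uniform on $\{m+1,\dots,L\}$.*

*Proof.* The walk $n\mapsto r+\#\{i:D_i\le n\}-n$ has exchangeable integer steps that are at least $-1$. By the ballot theorem [15], given that it is at $0$ at time $m$, this is its first visit to $0$ with probability $r/m$. This gives the formula, and the second form is a rearrangement. Finally, the event $\{X=m\}$ is determined by the points in $\{1,\dots,m\}$. ∎

**Theorem A.2.** *For two-stage input, $1\le k<N$ and $j=N-k$,*
$$
P(A=a)=\frac{b_aq_{N-a}}{q_{N+1}},\qquad P(S=k)=\frac{q_j}{q_{N+1}}\sum_{a=1}^k b_a\,E\,K(R_a,k-a). \tag{6}
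$$

*Proof.* Put $D_i=M+1-E_i$. Neuron $i$ reaches the threshold after $D_i-1$ spikes. Hence $A+1$ is the variable $X$ of Lemma A.1 with $r=1$ and $L=N+1$, which gives the first formula.

Given $A=a$, the numbers $D_i-a-1$ of further spikes needed by the unfired neurons are independent and uniform on $\{1,\dots,N-a\}$. If $r\ge1$ of these neurons are forced to fire, the aftershock size is $X$ with $L=N-a$. If $r=0$, it is zero. Thus $P(S=k\mid A=a)=E\,K(R_a,k-a)\,q_j/q_{N-a}$. Sum over $a$, noting that $A=0$ implies $S=0$. ∎

### B. The model with two-stage input

**Lemma B.1.** *We have $1\le\Psi(\zeta)\le e^{\zeta/2}$. The ratio $\Psi(\zeta)/\zeta^{1/4}$ decreases strictly to $c_*=\Gamma(1/4)/(2^{5/4}\sqrt\pi)$ as $\zeta\to\infty$.*

*Proof.* The first claim follows from $t-\zeta\le t^2/(t+\zeta)\le t$. For the second, substitute $t=\sqrt\zeta\,v$ to get
$$
\frac{\Psi(\zeta)}{\zeta^{1/4}}=\frac1{\sqrt{2\pi}}\int_0^\infty\exp\Big(-\frac{v^2}{2(1+v/\sqrt\zeta)}\Big)\frac{dv}{\sqrt v},
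$$
and use dominated convergence. ∎

For real $a\in(0,k)$ write
$$
m=k-a,\qquad H=\frac{m(m+j)}j,\qquad x_a=\frac{\phi a}{\sqrt H}.
$$

**Lemma B.2.** *For both input rules and integers $1\le a<k$,*
$$
E\,K(R_a,m)=\frac{ER_a}{\sqrt{2\pi}\,m^{3/2}}\Big[e^{-x_a^2/2}+O\big((m^{-1/2}+j^{-1/2})e^{-x_a/4}\big)\Big].
$$

*Proof.* Put $\theta=H^{-1/2}$ and $\varepsilon=\sqrt H/m=(1/m+1/j)^{1/2}$, so that $\theta\le\min(1,\varepsilon)$. Let $r\ge1$ and $x=\theta r$, and set $Q=0$ for $r>m$. For $i<m$,
$$
-\log\frac{1-i/m}{1-i/(m+j)}=\int_{1/(m+j)}^{1/m}\frac{i\,dt}{1-it}\in\Big[\frac iH,\ \frac{i}{H(1-i/m)}\Big].
$$
Hence $Q\le e^{-x^2/2+x/2}$ always. Note that $r/m=\varepsilon x$. If $r\le m/2$, then $-\log Q=x^2/2+O(\varepsilon(x+x^3))$. If $r>m/2$, then $2\varepsilon x>1$. In both cases
$$
|Q-e^{-x^2/2}|\le C\varepsilon(x+x^3)e^{-x^2/2+x/2}\le C\varepsilon e^{-x}.
$$
With Stirling's formula we obtain, for all $r\ge0$,
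$$
K(r,m)=\frac r{\sqrt{2\pi}\,m^{3/2}}\Big[e^{-\theta^2r^2/2}+O(\varepsilon e^{-\theta r})\Big]. \tag{7}
$$
For rounded input the lemma follows, since $x_a\le\theta R_a\le x_a+\theta$.

For binomial input write $R=R_a$ and $\rho=\phi a$. The binomial generating function gives
$$
Ee^{-\theta R}\le e^{-x_a/2},\qquad E[Re^{-\theta R}]\le\rho e^{-x_a/2}.
$$
The second bound handles the error in (7). The function $F(r)=re^{-\theta^2r^2/2}$ satisfies $|F''(r)|\le C\theta e^{-\theta r}$ for $r\ge0$. By Taylor's formula,
$$
|EF(R)-F(\rho)|\le C\theta\,E\big[(R-\rho)^2(e^{-\theta R}+e^{-x_a})\big]\le C\theta\rho\,e^{-x_a/4}.
$$
For $\rho\le1$ the last step uses $\operatorname{Var}R\le\rho$ and $x_a\le1$. For $\rho>1$ it uses the Cauchy–Schwarz inequality and $E(R-\rho)^4\le4\rho^2$. ∎

**Theorem B.3.** *Consider LM with two-stage input, $1\le k<N$ and $0<\phi\le1$. With an absolute implied constant,*
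$$
P(S=k)=\frac{\Psi(\zeta)+\beta}{\sqrt{2\pi}\,k^{3/2}\sqrt{1-k/N}}\,\big(1+O(\mathcal E)\big),
$$
*where*

**i.** *for binomial input, $\beta=0$ and $\mathcal E=h^{-1/4}$;*

**ii.** *for rounded input with $\phi k\ge1$, $\beta=1-e^{-1}$ and $\mathcal E=h^{-1/4}+(\phi k)^{-1}$.*

*Proof.* The claim is trivial for $k=1$, so let $k\ge2$. Write $\Psi=\Psi(\zeta)$ and $s=\phi k$. Then $\zeta=s^2(1/k+1/j)$, and Lemma B.1 gives
$$
\sqrt\phi\le Ch^{-1/4}\Psi,\qquad 1+s^{1/2}j^{-1/4}\le C\Psi. \tag{8}
$$
Define
$$
g(a)=\frac{\phi}{2\pi}\,a^{-1/2}(k-a)^{-3/2}e^{-x_a^2/2},\qquad 0<a<k .
$$
The substitution $t=\phi^2ka/(k-a)$ turns $x_a^2$ into $t^2/(t+\zeta)$, and $t^{-1/2}dt=\phi k^{3/2}a^{-1/2}(k-a)^{-3/2}da$. Therefore
$$
\int_0^kg=\frac{\Psi}{\sqrt{2\pi}\,k^{3/2}}. \tag{9}
$$
Split the sum in (6) into $\Sigma_1$, over $a\le k/2$, and $\Sigma_2$, over $a>k/2$. Since $q_j/q_{N+1}=(1-k/N)^{-1/2}(1+O(1/j))$, it suffices to prove
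$$
\Sigma_1=\int_0^{k/2}g+\frac{\beta}{\sqrt{2\pi}\,k^{3/2}}+O(k^{-3/2}\Psi\mathcal E),\qquad 
\Sigma_2=\int_{k/2}^kg+O(k^{-3/2}\Psi\mathcal E). \tag{10}
$$

*Step 1: small pre-avalanches.* Put $\ell=\phi^{-1}\sqrt{kN/j}\ge\sqrt k$. For $a\le k/2$ we have $m\ge k/2$ and $a/\ell\le x_a\le2a/\ell$. Apply Lemma B.2 and write $ER_a=\phi a+\delta_a$.

The part $\phi a$ contributes $\sum_{a\le k/2}g(a)(1+O(1/a))$, with an error at most
$$
Ck^{-3/2}h^{-1/2}\phi\sum_{a\ge1} a^{-1/2}e^{-a/(4\ell)}\le Ck^{-3/2}h^{-1/2}\phi\sqrt\ell=Ck^{-3/2}h^{-1/2}\zeta^{1/4}.
$$
The quantities $\sum_{a\le k/2}g(a)/a$ and $\int_0^1g$ are $O(\phi k^{-3/2})$. So are the supremum and the total variation of $g$ on $[1,k/2]$, because $g$ is a product of three monotone factors. By (8), this part equals $\int_0^{k/2}g$ within the error allowed in (10).

For binomial input $\delta_a=0$. For rounded input $0\le1-\delta_a\le\min(1,\phi a)$. We use the bound $\sum_{a\ge1}b_a\min(1,ua)\le C\sqrt u$ for $u=\phi$, $1/k$ and $1/\ell$. It shows that the part $\delta_a$ contributes
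$$
\frac{1}{\sqrt{2\pi}\,k^{3/2}}\Big[\sum_{a\ge1}b_a+O\big(\sqrt\phi+k^{-1/2}+\ell^{-1/2}+h^{-1/2}\big)\Big].
$$
As $\sum_{a\ge1}b_a=1-e^{-1}$, the first half of (10) follows from (8).

*Step 2: large pre-avalanches, $s\ge1$.* The term $a=k$ equals $b_kP(R_k=0)\le Ck^{-3/2}e^{-s}$. For $k/2<a<k$, the inequality $H\le2\max(m,m^2/j)$ gives
$$
e^{-x_a/4}\le e^{-cs/\sqrt m}+e^{-cs\sqrt j/m}.
$$
Consequently, for $p\in\{3/2,2,5/2\}$,
$$
s\sum_{1\le m<k/2}m^{-p}e^{-x_a/4}+s\int_0^{k/2}m^{-p}e^{-x_a/4}\,dm\le CW_p,\qquad W_p=s^{3-2p}+s^{2-p}j^{(1-p)/2}.
$$
Here $W_{3/2}\le C\Psi$ by (8), and $W_{5/2}\le W_2=s^{-1}+j^{-1/2}$.

For both rules, $b_aER_a=(2\pi)^{-1/2}\phi a^{-1/2}(1+O(1/s))$. Lemma B.2 now yields
$$
\Sigma_2=\sum_{k/2<a<k}g(a)+O\big(k^{-3/2}(s^{-1}+j^{-1/2})\Psi\big).
$$
On $(k/2,k)$, logarithmic differentiation gives $|g'|\le Cg(1+x_a^2)/m$, and $g(k-)=0$. The sum therefore differs from $\int_{k/2}^kg$ by at most $C\int_{k/2}^k|g'|\le Ck^{-3/2}W_{5/2}$. This proves (10) for rounded input, and for binomial input with $s\ge h^{1/4}$.

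*Step 3: large pre-avalanches, binomial input with $s<h^{1/4}$.* Now $\zeta\le2h^{-1/2}$ and $\int_0^{k/2}g\le Ck^{-3/2}s/\sqrt k$. By (9) and Lemma B.1, $\int_{k/2}^kg=b_k(1+O(h^{-1/4}))$. It remains to compare
$$
\frac{\Sigma_2}{b_k}=\sum_{0\le m<k/2}\frac{b_{k-m}}{b_k}\,E\,K(R_{k-m},m)\qquad\text{with}\qquad\sum_{m\ge0}E\,K_\infty(R_k,m)=1 .
$$
The terms with $m=0$ agree. For $m\ge1$ we make four successive changes.

1. Replace $b_{k-m}/b_k=1+O(m/k)$ by $1$. This costs $O(s/\sqrt k)$.
2. Replace $K$ by $K_\infty$. Since $0\le K-K_\infty\le Kr^2/j\le Cr^3m^{-3/2}/j$, this costs $O(ER_k^3/j)=O((s+s^3)/j)$.
3. Replace $R_{k-m}$ by $R_k$, coupled so that $E|R_k-R_{k-m}|=\phi m$. We have
$$
|K_\infty(r+1,m)-K_\infty(r,m)|=\frac{q_m}m\Big|1-\frac{r(r+1)}m\Big|\prod_{i<r}\Big(1-\frac im\Big)\le Cm^{-3/2},
$$
because the product lies in $[0,e^{-r(r-1)/(2m)}]$. This costs $O(\phi\sqrt k)=O(s/\sqrt k)$.
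4. Add the terms with $m\ge k/2$. This costs $O(s/\sqrt k)$.

Each cost is $O(h^{-1/4})$, which completes the proof. ∎

**Corollary B.4.** *Let $h\to\infty$, with $\phi$ allowed to vary. For rounded input assume also $\phi k\to\infty$. Then (2) holds if and only if $\zeta\to\infty$. It holds without its last factor if and only if $k/N\to0$ and $\phi^2k\to\infty$.*

*Proof.* The ratio of the two sides of (2) is asymptotic to $(\Psi(\zeta)+\beta)/(c_*\zeta^{1/4})$. By Lemma B.1, this exceeds $1$ and tends to $1$ exactly when $\zeta\to\infty$. Omitting the last factor multiplies the ratio by $(1-k/N)^{-3/4}\ge1$. ∎

**Remark.** The computation in the arXiv version of [1] ends with a different amplitude, containing a factor $e^{-1}$ and an incomplete Gamma integral. Formula (2) corrects that value. The theorem of [1] asserts only two-sided bounds and is consistent with (2).

**Theorem B.5.** *Fix $\phi\in(0,1]$ and either two-stage rule, and let $N\to\infty$. Then (3) holds, and for each fixed $j\ge1$,*
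$$
P(S=N-j)\sim q_j\sqrt{\frac{\phi}{2\pi N}}\int_0^1\big((1-\xi)e^{\xi}\big)^j\frac{d\xi}{\sqrt\xi}.
$$

*Proof.* Let $a/N\to\alpha\in(0,1)$. By (6), $N^{3/2}P(A=a)\to(2\pi)^{-1/2}\alpha^{-3/2}(1-\alpha)^{-1/2}$. Also $R_a/(N-a)\to\xi=\phi\alpha/(1-\alpha)$ in probability. For $\xi\ne1$, Lemma A.1 gives
$$
P(S=N-j\mid A=a)\to\begin{cases}\min(\xi,1),&j=0,\\ q_j\,\xi\big((1-\xi)e^\xi\big)^j\,\mathbf 1_{\{\xi<1\}},&j\ge1.\end{cases}
$$
The same lemma bounds this probability by $Ca/N$, while $P(A=a)\le C\sqrt N\,a^{-3/2}(N-a+1)^{-1/2}$. Dominated convergence thus applies to the sum over $a$, with majorant $C\alpha^{-1/2}(1-\alpha)^{-1/2}$. To finish, use $\alpha^{-3/2}(1-\alpha)^{-1/2}d\alpha=\sqrt\phi\,\xi^{-3/2}d\xi$ and $\int_0^\infty\min(\xi,1)\xi^{-3/2}d\xi=4$. ∎

### C. An auxiliary branching process

From now on $\phi\in(0,1]$ is fixed. Let $(Z_t)$ be the Markov chain in which $Z_{t+1}$ is Poisson with mean $Z_t+\phi$. Write $P_z$ for its law when $Z_0=z$, and set
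$$
Y_t=Z_1+\dots+Z_t,\qquad T=\min\{t\ge1:Z_t=0\},\qquad Y=Y_T,\qquad p_k=P_1(Y=k),
$$
with $Y=\infty$ if $T=\infty$. Define functions of a complex variable $x$ by
$$
y_0=0,\quad y_{t+1}=xe^{y_t-1},\quad w_t=\exp\Big(-\phi\sum_{i=0}^{t-1}(1-y_i)\Big),\quad U=\sum_{t\ge0}w_t,\quad V=\sum_{t\ge0}(1-y_t)w_t .
$$
The series converge for $|x|<1$, since then $|y_t|\le|x|$. Conditioning on the first step gives, by induction,
$$
E_z\big[x^{z+Y_t};Z_t=0\big]=y_t^z\,w_t. \tag{11}
$$
Sum (11) over $t$ and decompose at time $T$, as in Zubkov's treatment of the duration [9]. For $G(x)=\sum_kp_kx^{k+1}$ and $|x|<1$ this gives
$$
G=1-\frac VU,\qquad U=\frac1{1-E_0[x^Y;T<\infty]} . \tag{12}
$$

To study $x$ near $1$, put $y=e^{-\lambda}$ and $x=ye^{1-y}$, so that $1-x\sim\lambda^2/2$ and $dx/d\lambda\sim-\lambda$. Let $\Omega$ be the closed sector $|\lambda|\le\lambda_0$, $|\arg\lambda|\le\pi/3$, including $0$. For $t\ge1$ put
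$$
s_t=\sum_{i=0}^{t-1}y^i,\qquad\sigma_t=\sum_{i=0}^{t-1}|y|^i,\qquad\tau_t=\min(t,1/|\lambda|).
$$
For $\lambda_0\le1$ we have $|y|\le e^{-|\lambda|/2}$ and $|s_t|\asymp\sigma_t\asymp\tau_t$ on $\Omega$, with absolute constants. The next proof uses the inversion method of Flajolet and Odlyzko for tree heights [16].

**Lemma C.1.** *Let $\eta_t=y-y_t$. If $\lambda_0$ is small, there is a continuous function $\kappa$ on $\Omega$ such that, uniformly in $\lambda\in\Omega$ and $t\ge1$,*
$$
|\eta_t|\le\frac{C|y|^t}{\tau_t},\qquad\sum_{i=0}^{t-1}\eta_i=2\log s_t+\kappa(\lambda)+O(t^{-1/2}),\qquad\Big|\frac{dy_t}{dx}\Big|\le Ct .
$$

*Proof.* We have $\eta_{t+1}=y(1-e^{-\eta_t})$. Write $(1-e^{-\eta})^{-1}=\eta^{-1}+\frac12+\omega(\eta)$, where $|\omega(\eta)|\le|\eta|$ for $|\eta|\le1$. Then $v_t=y^t/\eta_t$ satisfies
$$
v_{t+1}=v_t+y^t\big(\tfrac12+\omega(\eta_t)\big). \tag{13}
$$
Fix $\varepsilon>0$ with $|s_t|\ge4\varepsilon\sigma_t$ for all $t$ and $\lambda$. At $\lambda=0$ we have $\eta_t\downarrow0$, so $v_t\sim t/2$. By continuity we can choose $t_0$, and then $\lambda_0$, so that $\sigma_{t_0}\ge\varepsilon^{-2}$ and
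$$
|v_t-s_t/2|\le\varepsilon\sigma_t \tag{14}
$$
holds on $\Omega$ for $t=t_0$. If (14) holds at some $t\ge t_0$, then $0<|\eta_t|\le|y|^t/(\varepsilon\sigma_t)\le\varepsilon$, and (13) gives (14) at $t+1$. This proves the first bound, as the finitely many $t<t_0$ only affect constants.

Inserting this bound in (13) gives $v_t-s_t/2=O(\log 2\tau_t)$ for $t\ge t_0$. Hence
$$
\eta_t=\frac{2y^t}{s_t}+O\big(|y|^t\tau_t^{-3/2}\big)=2(\log s_{t+1}-\log s_t)+O(t^{-3/2}).
$$
Principal logarithms can be used here, since $1-y^t$ has positive real part for $\lambda\ne0$. The errors are continuous in $\lambda$ and uniformly summable, which proves the second claim.

Finally, $xy_{t+1}'=y_{t+1}(1+xy_t')$, so $xy_t'=\sum_{i<t}y_{i+1}\cdots y_t$. Since $y_{l+1}=ye^{-\eta_l}$, each product equals $y^{t-i}\exp(-\sum_{l=i}^{t-1}\eta_l)$. This is bounded by the second claim, because $|s_t|\asymp\tau_t$ and $\tau_t$ is nondecreasing. ∎

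Put $U_1=U(1)$, $V_1=V(1)$, and
$$
\kappa_0=\kappa(0)=\lim_{t\to\infty}\Big(\sum_{i<t}(1-y_i(1))-2\log t\Big),\qquad B=\frac{\Gamma(\phi)\,\Gamma(3/2-\phi)}{\sqrt{2\pi}\,(2e^{\kappa_0})^{\phi}} .
$$
By Lemma C.1, $V_1$ is finite, and $U_1$ is finite when $\phi>1/2$.

**Theorem C.2.** *For fixed $\phi\in(0,1]$ we have $p_k\sim f_\phi(k)$ as $k\to\infty$, where the constant in (4) is*
$$
C_\phi=\frac{(1/2-\phi)^2V_1}{B\,\Gamma(1/2+\phi)}\ \ (\phi<\tfrac12),\qquad C_{1/2}=\frac{V_1}B,\qquad C_\phi=\frac{BV_1}{U_1^2\,\Gamma(3/2-\phi)}\ \ (\phi>\tfrac12).
$$

*Proof.* We use the following transfer theorem [17]. Let $F$ be analytic in
$$
\Delta=\{x\ne1:\ |x|<1+\delta,\ |\arg(1-x)|<\pi/2+\delta\}
$$
for some $\delta>0$. Suppose that $F(x)\sim(1-x)^{-\alpha}(\log\frac1{1-x})^{\gamma}$ as $x\to1$ in $\Delta$, with $\alpha>0$. Then the $k$-th coefficient of $F$ is asymptotic to $k^{\alpha-1}(\log k)^\gamma/\Gamma(\alpha)$. We apply this to $G'$. Primes on $G,U,V,w_t$ denote derivatives in $x$.

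*Behaviour near $1$.* For small $\delta$ and $x\in\Delta$ near $1$, the parameter $\lambda\sim\sqrt{2(1-x)}$ is analytic in $x$ and satisfies $|\arg\lambda|\le3\pi/10$. Lemma C.1 gives
$$
w_t=s_t^{-2\phi}\exp\big(-\phi t(1-y)-\phi\kappa(\lambda)+O(t^{-1/2})\big). \tag{15}
$$
It follows that, for $t\ge1$,
$$
|w_t|\le Ct^{-2\phi}e^{-c|\lambda|t},\qquad|w_t'|\le Ct^2|w_t|,\qquad|1-y_t|\le C/\tau_t. \tag{16}
$$
Thus $U$ and $V$ are analytic here, and
$$
V\to V_1,\qquad V'=O\Big(\sum_{t\ge1}t^{1-2\phi}e^{-c|\lambda|t}\Big)=O\big(|\lambda|^{2\phi-2}\log(1/|\lambda|)\big). \tag{17}
$$

Let $\Phi(v)=e^{-\phi v}\big(v/(1-e^{-v})\big)^{2\phi}$. By (15), the function $t^{2\phi}w_t$, evaluated at $\lambda=v/t$, tends to $e^{-\phi\kappa_0}\Phi(v)$ locally uniformly in $|\arg v|<\pi/3$. The derivatives in $v$ converge as well. Therefore
$$
\lambda^{2-2\phi}\frac{dU}{d\lambda}=\sum_{t\ge1}\lambda\,(\lambda t)^{1-2\phi}\,t^{2\phi-1}\frac{dw_t}{d\lambda}\ \longrightarrow\ e^{-\phi\kappa_0}\int_0^\infty v^{1-2\phi}\Phi'(v)\,dv .
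$$
Indeed, by (16) the terms are at most $C|\lambda|\,|\lambda t|^{2-2\phi}e^{-c|\lambda|t}$. This justifies replacing the sum by the integral along the ray through $\lambda$, uniformly in its direction. The same bound allows the ray to be rotated to the real axis.

For $\phi<1/2$, integration by parts, the Beta integral and the duplication formula give
$$
-\int_0^\infty v^{1-2\phi}\Phi'(v)\,dv=(1-2\phi)\int_0^\infty\frac{e^{-\phi v}\,dv}{(1-e^{-v})^{2\phi}}=\frac{2^{1-2\phi}}{\sqrt\pi}\Gamma(\phi)\Gamma(3/2-\phi).
$$
The two outer expressions are analytic for $0<\operatorname{Re}\phi<3/2$, so they agree on $(0,1]$. We conclude that $U'\sim B(1-x)^{\phi-3/2}$. Integration along rays for $\phi\le1/2$, and (16) for $\phi>1/2$, then give
$$
U\sim\frac{B(1-x)^{\phi-1/2}}{1/2-\phi},\qquad U\sim B\log\frac1{1-x},\qquad U\to U_1
$$
in the cases $\phi<1/2$, $\phi=1/2$ and $\phi>1/2$ respectively. In particular $U\ne0$ near $1$. By (17), $V'U=o(U')$. Hence (12) gives $G'\sim V_1U'/U^2$, which in the three cases is asymptotic to
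$$
\frac{(1/2-\phi)^2V_1}{B\,(1-x)^{1/2+\phi}},\qquad\frac{V_1}{B\,(1-x)\log^2\frac1{1-x}},\qquad\frac{BV_1}{U_1^2\,(1-x)^{3/2-\phi}} . \tag{18}
$$

*The rest of the unit circle.* Let $|x_0|=1$ and $x_0\ne1$. The function $y_t$ is the generating function of the size of a Poisson(1) tree, restricted to extinction by generation $t$. So $y_t(x_0)\to y_*=\sum_ab_ax_0^{a+1}$, and $|y_*|<1$ because every $b_a$ is positive.

The map $v\mapsto x_0e^{v-1}$ fixes $y_*$ and has derivative $y_*$ there. It therefore sends a small closed disc about $y_*$, contained in $\{|v|<1\}$, into the interior of that disc. This remains true for $x$ near $x_0$. For such $x$, all $y_t(x)$ beyond a fixed index lie in the disc. The series $U$ and $V$ then converge geometrically and are analytic near $x_0$. By (12), $|U(x_0)|\ge1/2$, so $G$ is analytic near $x_0$ too.

By compactness, $G$ is analytic in $\Delta$ for some $\delta>0$. The $k$-th coefficient of $G'$ is $(k+1)p_k$, and the theorem follows from (18). ∎

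### D. Sustained input in finite networks

To pass to LM we need to control the chain conditioned on its exact total size. For $z\ge1$ let
$$
\mathcal G(z,s)=P_1(Z_t=z\text{ and }Y_t=s\text{ for some }t<T).
$$
At most one such $t$ exists, since $Y_t$ increases strictly before $T$.

**Lemma D.1.** *For integers $z,n,k\ge1$ and real $\ell\ge0$:*

**i.** $P_z(Y\le2n,\ T\ge\ell)\le2\exp\big(-(z+\phi\ell)/(2\sqrt n)\big)$.

**ii.** *If $z\le n$ and $k-n\le s\le k$, then $\mathcal G(z,s)\le Cn^6p_k$.*

*Proof.* (i) Put $\theta=1/(2\sqrt n)$ and $x=(1-\theta)e^\theta\in[e^{-1/(4n)},1]$. The process $x^{Y_t}e^{-\theta Z_t+\theta\phi t}$ is a positive martingale. Optional stopping gives $E_z[x^Ye^{\theta\phi T};T<\infty]\le e^{-\theta z}$, and Markov's inequality gives the claim.

(ii) By (11) and Lemma C.1, $P_z(Z_n=0)=y_n(1)^zw_n(1)\ge cn^{-2}$. Since $E_zY_n\le2n^2$, Markov's inequality gives $P_z(Y\le C_0n^4)\ge cn^{-2}/2$ for a large constant $C_0$. By the Markov property,
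$$
\mathcal G(z,s)\le Cn^2\,P_1(k-n\le Y\le k+C_0n^4).
$$
All $p_k$ are positive, so Theorem C.2 implies $\sup_{i\ge k/2}p_i\le Cp_k$. This proves (ii) for $n\le k/2$. For $n>k/2$ it follows from $p_k\ge ck^{-3/2}$. ∎

**Theorem D.2.** *In LM with sustained input of fixed strength $\phi\in(0,1]$, uniformly for $1\le k\le N-2$,*
$$
P(S=k)=p_k\Big(1-\frac kN\Big)^{-1/2-\phi}\Big(1+O\big((N-k)^{-1/3}\big)\Big).
$$
*In particular, (5) holds.*

*Proof.* Let $Z_t$ now count the spikes at step $t\ge1$. Put $Z_0=1$, $n_t=N-Y_t$ and $n_{-1}=N+1$. After step $t$, the initial energies of the $n_t$ unfired neurons are independent and uniform on the $n_{t-1}$ values not yet excluded. Exactly $Z_t$ of these values lead to a spike at the next step. Including the input, each unfired neuron stays silent with probability $(n_t/n_{t-1})(1-\phi/n_t)$. Hence, given the past,
$$
Z_{t+1}\sim\mathrm{Bin}\Big(n_t,\frac{Z_t+\phi}{n_{t-1}}\Big).
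$$

Consider a path that ends at time $T$ with total size $k$, and let $j=N-k$. Divide its probability in LM by its probability under $P_1$. The factorials telescope, as do the factors $n_t^{n_{t+1}}/n_{t-1}^{n_t}$. The ratio is
$$
\frac{N!\,j^je^{k+1}}{j!\,(N+1)^N}\prod_{t<T}e^\phi\Big(1-\frac\phi{n_t}\Big)^{n_{t+1}}=\frac{q_j}{q_{N+1}}\Big(\frac Nj\Big)^\phi e^{-\Lambda},
$$
where
$$
\Lambda=\sum_{t<T}\Big\{\phi\Big[\log\frac{n_t}{n_{t+1}}-\frac{Z_{t+1}}{n_t}\Big]+n_{t+1}\Big[-\log\Big(1-\frac\phi{n_t}\Big)-\frac\phi{n_t}\Big]\Big\}.
$$
Since $n_t\ge2$ and $Z_T=0$,
$$
0\le\Lambda\le\sum_{t<T}\Big(\frac{Z_t^2}{n_t^2}+\frac1{n_t}\Big). \tag{19}
$$
It remains to show that $E_1[e^{-\Lambda}\mid Y=k]=1-O(j^{-1/3})$.

For $n\in\{j,2j,4j,\dots\}$ let $I_n=\{0\le t<T:n\le n_t<2n\}$. Call $n$ *bad* if $\max(Z_t,T-t)>n^{2/3}$ for some $t\in I_n$. For $t\in I_n$ we have $k-Y_t=n_t-j<2n$. The Markov property and Lemma D.1 give
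$$
\begin{aligned}
P_1(n\text{ bad},\,Y=k)&\le\sum_{k-2n<s\le k}\ \sum_{z\ge1}\mathcal G(z,s)\,P_z\big(Y\le2n,\ \max(z,T)>n^{2/3}\big)\\
&\le Cp_k\,n\sum_{z\ge1}(z+2n)^6e^{-c\max(z,\,n^{2/3})/\sqrt n}\ \le\ Cp_k\,e^{-cn^{1/6}} .
\end{aligned}
$$
Thus, given $Y=k$, the probability that some $n$ is bad is $O(j^{-1/3})$.

If $n$ is not bad, then $|I_n|\le n^{2/3}$ and $\sum_{t\in I_n}Z_t\le n+n^{2/3}\le2n$. So $I_n$ contributes at most $3n^{-1/3}$ to (19). If no $n$ is bad, summing over $n$ gives $\Lambda\le Cj^{-1/3}$. ∎

**Theorem D.3.** *In BM with fixed $\phi\in(0,1]$, let $k\to\infty$ with $k^2\log N=o(d)$. On a set of graphs whose probability tends to $1$, we have $P(S=k\mid\text{graph})\sim f_\phi(k)$, uniformly in the graph and the initial node.*

*Proof.* By Chernoff's bound, with probability tending to $1$ all degrees are $d(1+O(\varepsilon))$, where $\varepsilon=\sqrt{(\log N)/d}$. Fix such a graph, and a state with $z\ge1$ active nodes and at most $k$ nodes that are not resting.

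The resting nodes are activated independently. A node $i$ with $c_i$ active neighbours is activated with probability $\pi_i=1-(1-1/d)^{c_i}(1-\phi/N)$. Hence
$$
\pi_i\le2z/d,\qquad\mu:=\sum_i\pi_i=(z+\phi)\big(1+O(\varepsilon+k/d)\big).
$$
For $z'\le k$, the sum of $\prod_{i\in J}\pi_i$ over sets $J$ of size $z'$ equals $\mu^{z'}/z'!$ times the probability that $z'$ independent samples from $(\pi_i/\mu)$ are distinct. That probability is $1-O(z'^2/d)$. The probability of exactly $z'$ activations is therefore
$$
\prod_i(1-\pi_i)\sum_{|J|=z'}\prod_{i\in J}\frac{\pi_i}{1-\pi_i}=e^{-(z+\phi)}\frac{(z+\phi)^{z'}}{z'!}\exp\Big(O\big((z+z')(\varepsilon+k/d)\big)\Big).
$$
Multiply these estimates along any sequence of generation sizes with total $k$. The accumulated factor is $\exp(O(k\varepsilon+k^2/d))=1+o(1)$. Since $S$ counts the initial node, $P(S=k\mid\text{graph})\sim p_{k-1}$, and Theorem C.2 applies. ∎
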